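# Exact computation of joint spectral characteristics of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant polytope algorithms of Guglielmi and Protasov find the joint spectral radius (JSR) and the lower spectral radius (LSR) exactly, provided they terminate. Experiments suggest that they terminate for most families, and that for nonnegative matrices the polytopes stay small as the dimension grows. We prove both statements for large random matrices.

We consider $m$ independent $d\times d$ matrices with i.i.d. entries of three kinds: binary with an average of $c>1$ ones per row, bounded nonnegative, and Gaussian with unit variance and mean $\theta/\sqrt d$, $\theta>1$. With probability tending to one, the family has a dominant and an under-dominant product, so both characteristics are attained at finite products. The JSR algorithm then builds an extremal polytope with polynomially many vertices. In the Gaussian case the degree of the polynomial is of exact order $1+\log m/\log\theta$.

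The optimal products have a limit law that depends on a single parameter. For sparse binary and for Gaussian matrices this law gives positive probability to every primitive word. For dense nonnegative matrices the algorithms for the JSR and the LSR stop within three steps, with at most $m^2$ vertices.

**AMS subject classification:** 15A60, 15B52, 60B20, 65F15

## 1. Introduction and background

The joint and the lower spectral radius measure the fastest and the slowest growth of products of several matrices. They determine the regularity of wavelets, the stability of switching systems and the growth of many counting functions. We study how often they can be computed exactly, and at what cost.

Let $\mathcal M=\{A_1,\dots,A_m\}$, $m\ge2$, be a family of real $d\times d$ matrices. For a word $u=u_1\dots u_k$ in the letters $1,\dots,m$ we write $|u|=k$ and $A_u=A_{u_1}\cdots A_{u_k}$. The JSR and the LSR are

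$$\widehat\rho(\mathcal M)=\lim_{k\to\infty}\max_{|u|=k}\|A_u\|^{1/k},\qquad \check\rho(\mathcal M)=\lim_{k\to\infty}\min_{|u|=k}\|A_u\|^{1/k}.$$

A product $A_w$ is *spectrum maximizing* (an s.m.p.) if $\rho(A_w)^{1/|w|}=\widehat\rho$. It is *spectrum minimizing* (an s.l.p.) if $\rho(A_w)^{1/|w|}=\check\rho$.

Lagarias and Wang [16] conjectured that an s.m.p. always exists. This is false [1, 6], and a binary counterexample due to Li is used in [22]. Moreover, the inequality $\widehat\rho\le1$ is undecidable [2].

In spite of this, Guglielmi and Protasov [12] gave algorithms that usually find the exact values. The algorithms guess an optimal product and certify it by an invariant polytope. By Theorems 4 and 7 of [12], their termination is governed by the following property. A word is called *primitive* if it is not a power of a shorter word.

**Definition 1.** Let $w$ be primitive and $\lambda=\rho(A_w)^{1/|w|}>0$. The product $A_w$ is *dominant* if there is $q<1$ such that $\rho(A_u)\le q\lambda^{|u|}$ whenever $u$ is not a power of a cyclic shift of $w$. It is *under-dominant* if the reverse inequality holds with some $q>1$.

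On the strength of random tests, it is claimed in [12] that the method succeeds for most families. The tests also show a striking contrast. General matrices of size $20$ need more than a thousand vertices, while binary matrices of size $100$ need a few dozen at most. Later implementations reach much higher dimensions for nonnegative matrices [18], and the shortness of the s.m.p. of a random family has been noted as well [8].

The existence of dominant products is now used as a genericity hypothesis [19], and Maesumi [17] conjectured that almost every family has an s.m.p. On the other hand, the s.m.p. can fail to be unique on an open set of families [3]. To our knowledge, the literature contains no proof that the algorithms succeed on large random matrices, and no bound for their cost on such matrices.

Our approach is as follows. A random matrix with a large enough mean is a rank one matrix plus noise. We show that the spectral radii of *all* products of such matrices are given by Birkhoff sums of one function on the space of sequences. For products preserving a cone this kind of representation goes back to Ruelle [20]. After rescaling, the function converges to an explicit Gaussian series. The series is almost surely maximized by a periodic orbit, and this property is stable enough to pass back to finite dimensions.

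Periodicity of typical maximizing measures is the subject of the Hunt–Ott conjecture. After the work in [4, 10, 11], it was proved for Lipschitz functions on subshifts of finite type by Hao, Koval and Li [14], in the sense of prevalence. We need the same conclusion for one prescribed Gaussian law. We include a proof for that law (Proposition 1), and claim no novelty for the principle.

Our results have limits. They are asymptotic in $d$ and do not settle Maesumi's conjecture in a fixed dimension. They do not cover centered Gaussian matrices. Finally, the matrices in the tests of [12] were rescaled, and we treat rescaling only in Example 2.

The main results are these:

- (i) large random binary, nonnegative and shifted Gaussian families have dominant and under-dominant products;
- (ii) these products have a universal limit law;
- (iii) the JSR algorithm makes $O(\log d)$ steps and produces polynomially many vertices, and in the Gaussian case we find the order of the exponent;
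- (iv) for dense nonnegative matrices, three steps and $m^2$ vertices suffice for both the JSR and the LSR.

Section 2 describes the algorithms and states the theorems. Section 3 is deterministic and treats families close to a common rank one matrix. Sections 4 and 5 prove the theorems, and Section 6 gives examples. The two probabilistic propositions are proved in the Appendix.

We write $e_1,\dots,e_d$ for the standard basis, $\mathbf 1$ for the vector of ones, and $\mathbf e=d^{-1/2}\mathbf 1$. Vector norms $|\cdot|$ and matrix norms are Euclidean. The number $m$ is fixed, and "w.h.p." means with probability tending to one as $d\to\infty$. The letter $C$ denotes constants that may change from line to line.

## 2. The algorithms and the random families

### 2.1. Algorithms (R), (P) and (L)

Take a candidate $A_w$ with a positive leading eigenvalue. Put $\lambda=\rho(A_w)^{1/|w|}$ and $\widetilde A_i=A_i/\lambda$. The *root* consists of a leading eigenvector $v_1$ of $A_w$ and its $|w|-1$ successive images under the factors of $\widetilde A_w$.

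The *hull* of a finite set $\mathcal V$ is

- ${\rm co}(\mathcal V\cup-\mathcal V)$ in Algorithm (R);
- $({\rm co}\,\mathcal V-\mathbb R^d_+)\cap\mathbb R^d_+$ in Algorithm (P);
- ${\rm co}\,\mathcal V+\mathbb R^d_+$ in Algorithm (L).

The last two algorithms apply to nonnegative matrices.

*Initialization.* Start with the root. As in [13], one may add *extra vertices*. Ours are always $d^{-4}e_1,\dots,d^{-4}e_d$, with $v_1$ normalized by $(\mathbf e,v_1)=1$.

*Step $k$.* Apply every $\widetilde A_i$ to every point added at the previous step, skipping the images that merely go round the root. Let $P$ be the hull of the current set. Discard an image if it lies in $tP$ for some $t<1$ (some $t>1$ in Algorithm (L)), and add it otherwise. Terminate if nothing is added.

On termination, $\widetilde A_iP\subset P$ for all $i$. In Algorithms (R) and (P), if $P$ has interior points, it is an *extremal polytope* and certifies that $\widehat\rho=\lambda$. The extra vertices guarantee interior points even for reducible families. In Algorithm (L), if $0\notin P$, then $P$ certifies that $\check\rho=\lambda$. We omit the stopping criterion of [12], which only serves to reject a wrong candidate.

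The *nodes of level $k$* are the points that step $k$ would generate if nothing were ever discarded. By induction, after $k$ steps $P$ contains all nodes of level at most $k$. Hence:

> **(T)** Let $Q$ be the hull of the nodes of level at most $k$. If every node of level $k+1$ lies in $tQ$ with $t<1$ ($t>1$ for (L)), then the algorithm terminates within $k+1$ steps.

For nonnegative families, this condition for (R) implies the one for (P), since the coefficients of a combination of nodes can be replaced by their moduli.

### 2.2. Three classes of random families

All $md^2$ entries are independent and identically distributed.

- **(B)** *Binary matrices.* An entry equals $1$ with probability $p_d$ and $0$ otherwise, where $\limsup p_d<1$ and $dp_d\to c\in(1,\infty]$.
- **(D)** *Dense nonnegative matrices.* The law of an entry is fixed, bounded, nonnegative and nondegenerate.
- **(G)** *Gaussian matrices.* An entry is normal with variance $1$ and mean $\theta/\sqrt d$, where $\theta>1$ is fixed.

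Let $\theta_d$ be $\sqrt d$ times the ratio of the mean of an entry to its standard deviation. The condition $\theta_d>1$ is the familiar threshold for an outlying eigenvalue of a single matrix [21]. Put

$$a=\lim_{d\to\infty}\theta_d^{-1}\in[0,1),\qquad \tau=\frac1{\theta_d\sqrt d}.$$

Thus $a=c^{-1/2}$ in case (B), $a=0$ in case (D), and $a=1/\theta$ in case (G). For large $d$ we have $1/(Cd)\le\tau\le d^{-1/2}$.

Dividing the $A_i$ by $d$ times the mean of an entry, we obtain the matrices

$$B_i=\mathbf e\mathbf e^{T}+V_i,\qquad V_i=\theta_d^{-1}W_i. \tag{1}$$

The entries of $W_i$ are centered, with variance $1/d$. In cases (B) and (D) their moduli are at most $1$ for large $d$.

### 2.3. The limit law and the main theorems

Let $S$ be the shift on sequences $x=x_1x_2\dots$ of letters. By a *measure* we mean an $S$-invariant probability measure. We write $\mu[u]$ for the measure of the set of sequences beginning with $u$, and $\nu_w$ for the measure on the orbit of $w^\infty=ww\dots$

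For a primitive word $w$, let $D_w$ be the set of sequences whose first $|w|+1$ letters do not form a factor of $w^\infty$. A sequence that never visits $D_w$ belongs to the orbit of $w^\infty$.

**Definition 2.** A function $f$ is *locked at $w$ with margin* $\gamma>0$ if, for every measure $\mu$,
$$\int f\,d\mu\le\int f\,d\nu_w-\gamma\,\mu(D_w).$$

The word $w$ is then unique up to cyclic shifts, which we do not distinguish.

Let $\xi_u$ be independent standard normal variables indexed by the nonempty words. With the convention $0^0=1$, put

$$\Xi_a(x)=\sum_{k\ge1}a^{k-1}\xi_{x_1\dots x_k}. \tag{2}$$

**Proposition 1.** *For every $a\in[0,1)$, the function $\Xi_a$ is almost surely locked at some primitive word.*

The proof is in the Appendix. Let $w_a^+$ and $w_a^-$ be the words at which $\Xi_a$ and $-\Xi_a$ are locked.

**Theorem 1.** *In each of the cases* (B), (D), (G) *the following holds.*

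1. *W.h.p. the family has a dominant s.m.p. $A_{w^+}$ and an under-dominant s.l.p. $A_{w^-}$. The leading eigenvalue of $A_{w^+}$ is positive, unique and simple.*
2. *The pair $(w^+,w^-)$ converges in law to $(w_a^+,w_a^-)$. If $a=0$, the limit words are single letters. If $a>0$, each of them equals any given primitive word with positive probability.*
3. *Let $b\in(a,1)$. W.h.p. Algorithm* (R) *with the extra vertices, started from $A_{w^+}$, terminates within $60\log d/\log(1/b)$ steps. Its extremal polytope has at most*
$$d^{\,1+60\log m/\log(1/b)}$$
*vertices. In cases* (B) *and* (D) *the same is true for Algorithm* (P). *W.h.p. these algorithms also terminate without the extra vertices.*
4. *In case* (G), *for every $\eta>0$, w.h.p. the polytope produced by Algorithm* (R) *has at least $d^{\,\log m/(2\log\theta)-\eta}$ vertices.*

By part 2, a search through the products of length at most $\log d$ finds the right candidate w.h.p. So the whole computation needs polynomially many eigenvalue problems and linear programs, each of polynomial size.

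**Theorem 2.** *In case* (D), *w.h.p. Algorithms* (P) *and* (L) *without extra vertices, started from the matrix of largest and of smallest spectral radius respectively, terminate within three steps. Each produces an extremal polytope generated by at most $m^2$ vertices.*

## 3. Computing the joint spectral radius: the case of a common leading direction

Fix $b\in(0,1)$ and $K\ge1$, and put $\beta=b^{1/4}$. In this section $B_i=\mathbf e\mathbf e^T+V_i$ is any family such that, for all nonempty words $u$,

$$\|V_u\|\le d\,b^{|u|},\qquad |g(u)|\le K\tau b^{|u|},\qquad\text{where } g(u)=(\mathbf e,V_u\mathbf e). \tag{3}$$

Here $\tau$ is any number with $1/(Kd)\le\tau\le d^{-1/2}$. The dimension is assumed to be large. The constants depend only on $b$, $K$ and the data $w,\gamma$ introduced below.

### 3.1. The potential of the family

It is convenient to allow an additional letter $0$, with $V_0=0$. For a function $\chi$ of a sequence, let ${\rm var}_k\chi$ be its largest oscillation on a set of sequences that share their first $k$ letters. The norm

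$$\|\chi\|=\sup|\chi|+\sup_{k\ge0}\beta^{-k}{\rm var}_k\chi$$

defines a Banach algebra. We write $\chi_k=\chi+\chi\circ S+\dots+\chi\circ S^{k-1}$. If $x$ and $x'$ share their first $k+M$ letters, then

$$|\chi_k(x)-\chi_k(x')|\le C\|\chi\|\beta^M. \tag{4}$$

Put $g^{(k)}(x)=g(x_1\dots x_k)$ and $G=\sum_{k\ge1}g^{(k)}$.

**Lemma 1.** *There is a function $f$ with $\|f\|\le C\tau$ and $\|f-G\|\le C\tau^2$ such that the vectors*

$$r(x)=\sum_{k\ge0}\exp(-f_{k+1}(x))\,V_{x_1\dots x_k}\mathbf e \tag{5}$$

*satisfy $(\mathbf e,r(x))=1$, $r(0^\infty)=\mathbf e$ and*

$$B_u\,r(x)=\exp(f_{|u|}(ux))\,r(ux). \tag{6}$$

*Moreover, $|r(x)|\le Cd$, and $|r(x)-r(x')|\le Cd\beta^j$ if $x$ and $x'$ share their first $j$ letters.*

**Proof.** The condition $(\mathbf e,r)=1$ is the equation

$$f=\log\Big(1+\sum_{k\ge1}g^{(k)}\exp(-f_k\circ S)\Big).$$

We have $\|g^{(k)}\|\le3K\tau\beta^{3k}$ and $\|f_k\circ S\|\le C\beta^{-k}\|f\|$. Consider the ball $\|f\|\le C_0\tau$. On this ball, $\exp(-f_k\circ S)$ has norm at most $C\exp(C_0\tau k)\beta^{-k}$. Its Lipschitz constant with respect to $f$ is at most $C\exp(C_0\tau k)\beta^{-2k}$.

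Hence the right-hand side of the equation has Lipschitz constant $O(\tau)$. At $f=0$ it equals $\log(1+G)=G+O(\tau^2)$. For a suitable $C_0$ it is therefore a contraction of the ball, and its fixed point satisfies the stated bounds.

By (5),
$$B_{x_1}r(Sx)=\mathbf e+V_{x_1}r(Sx)=\exp(f(x))\,r(x),$$
which gives (6). Also $f(0^\infty)=0$, so $r(0^\infty)=\mathbf e$. Finally, the $k$th term of (5), as a vector-valued function, has norm at most $Cd\exp(C_0\tau k)\beta^{2k}$. Summing over $k$ gives the last two estimates. $\square$

**Lemma 2.** *For every word $u$, we have $\rho(B_u)=\exp f_{|u|}(u^\infty)$ and $\|B_u\|\le Cd^2\rho(B_u)$.*

**Proof.** Let $k=|u|$. Sorting the terms of $B_u$ by the rightmost factor $\mathbf e\mathbf e^T$, we get

$$B_u=V_u+\sum_{i=1}^k\big(B_{u_1\dots u_{i-1}}\mathbf e\big)\,\mathbf e^TV_{u_{i+1}\dots u_k}. \tag{7}$$

Apply (6) with $x=0^\infty$, and then (3) and (4). The $i$th term has norm at most $Cd^2\,b^{k-i}\exp f_{i-1}(u^\infty)$. Since $|f|\le C\tau$, summation gives $\|B_u\|\le Cd^2\exp f_k(u^\infty)$.

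Applied to the powers of $u$, this shows that $\rho(B_u)\le\exp f_k(u^\infty)$. Equality holds because, by (6), $r(u^\infty)$ is an eigenvector with this eigenvalue. $\square$

### 3.2. Dominant products

From now on, words and measures involve only the letters $1,\dots,m$. Let $w$ be primitive, let $n=|w|$, and let $\mathcal O$ be the orbit of $w^\infty$.

**Lemma 3.** *For every function $\chi$ and every measure $\mu$,*
$$\Big|\int\chi\,d\mu-\int\chi\,d\nu_w\Big|\le C\|\chi\|\,\mu(D_w).$$

**Proof.** Let $\pi(x)$ be the point of $\mathcal O$ with the same first $n$ letters as $x$, and let $\pi(x)=w^\infty$ if there is no such point. Outside $D_w$ we have $\pi S=S\pi$.

If $x,\dots,S^{j-1}x\notin D_w$, then $x$ and $\pi(x)$ share their first $j$ letters. Hence
$$|\chi-\chi\circ\pi|\le\|\chi\|\sum_{j\ge0}\beta^j\,1_{D_w}\circ S^j.$$

On $\mathcal O$ write $\chi-\int\chi\,d\nu_w=h-h\circ S$, with $|h|\le2n\|\chi\|$. The function
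$$\chi\circ\pi-\int\chi\,d\nu_w-h\circ\pi+h\circ\pi\circ S$$
vanishes outside $D_w$ and is bounded by $C\|\chi\|$. Integrating the two estimates with respect to $\mu$ proves the lemma. $\square$

**Proposition 2.** *If $G/\tau$ is locked at $w$ with margin $\gamma$, then $B_w$ is a dominant s.m.p. If $-G/\tau$ is locked at $w$ with margin $\gamma$, then $B_w$ is an under-dominant s.l.p.*

**Proof.** In the first case, Lemmas 1 and 3 show that $f$ is locked at $w$ with margin $\gamma\tau/2$. Put
$$\lambda=\rho(B_w)^{1/n}=\exp\int f\,d\nu_w,\qquad \psi=f-\log\lambda.$$
Let $N_k(x)$ be the number of indices $0\le i<k$ with $S^ix\in D_w$. Definition 2 with $\mu=\nu_u$ gives

$$\psi_{|u|}(u^\infty)\le-\tfrac12\gamma\tau\,N_{|u|}(u^\infty). \tag{8}$$

The count on the right is at least $1$ unless $u$ is a power of a cyclic shift of $w$. By Lemma 2, $B_w$ is dominant with $q=\exp(-\gamma\tau/2)$. The same lemma gives $\|B_u\|\le Cd^2\lambda^{|u|}$, so $\widehat\rho=\lambda$.

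The second case is symmetric, with the bound $\|B_u\|\ge\rho(B_u)$. $\square$

### 3.3. Efficiency results for Algorithms (R) and (P)

Assume that $G/\tau$ is locked at $w$ with margin $\gamma$. By (4) and (8), every sequence $x$ whose first $k$ letters are nonzero satisfies

$$\psi_k(x)\le C\tau-\tfrac12\gamma\tau N_k(x). \tag{9}$$

On $\mathcal O$ write $\psi=h-h\circ S$ with $h(w^\infty)=0$. For $x=up$ with $p\in\mathcal O$, put

$$\omega(x)=\psi_{|u|}(x)+h(p),\qquad y(x)=\exp(\omega(x))\,r(x).$$

These quantities do not depend on the representation of $x$, and $\omega\le C\tau$. The least possible $|u|$ is called the *level* of $x$. By (6), the root is $y(\mathcal O)$, and its descendants of level $k$ are the points $y(x)$ with $x$ of level $k$.

The next lemma says that every deep node has a heavier node, with the same recent history, closer to the root.

**Lemma 4.** *There is a constant $k_1$ with the following property. For every $j$ and every $x$ of level greater than $j+k_1$, there is $x'$ of level at most $j+k_1$ that shares its first $j$ letters with $x$ and satisfies $\omega(x)\le\omega(x')-\gamma\tau/4$.*

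**Proof.** Let $M\ge n$ and $R$ be large constants, and put $k_1=RM$. Split the indices $j,\dots,j+k_1-1$ into $R$ groups of $M$ consecutive ones.

Suppose first that every group contains an index $i$ with $S^ix\in D_w$. Take $x'=x_1\dots x_jw^\infty$. By (4) and (9),
$$\omega(x)=\psi_j(x)+\omega(S^jx)\le\omega(x')+C\tau-R\gamma\tau/2.$$
This suffices when $R$ is large.

Otherwise some group contains no such index. Let $i$ be its first element. Then $z=S^ix$ shares its first $M$ letters with a point $p\in\mathcal O$. Take $x'=x_1\dots x_ip$.

The shifts of $z$ eventually run through all of $\mathcal O$, so $z=up$ for some word $u$ with $|u|\ge M$. The sequences $z$ and $u^\infty$ share their first $|u|+M$ letters. Since $z\notin\mathcal O$, we have $N_{|u|}(u^\infty)=N_{|u|}(z)\ge1$. Now (4) and (8) give
$$\omega(x)-\omega(x')=\psi_i(x)-\psi_i(x')+\psi_{|u|}(z)\le C\tau\beta^M-\gamma\tau/2.$$
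This suffices when $M$ is large. $\square$

**Lemma 5.** *Let $|u|\ge2j$ and $x'=u_1\dots u_jw^\infty$. For every unit vector $z$,*
$$\lambda^{-|u|}B_uz=\alpha\,y(x')+O(d^2\beta^j),\qquad\text{where }|\alpha|\le Cd.$$

**Proof.** Apply (7) to $z$ and divide by $\lambda^{|u|}$. Put $x^{(i)}=u_1\dots u_{i-1}0^\infty$. Since $b/\lambda\le\beta$, the $i$th term equals
$$\alpha_i\exp(\psi_{i-1}(x^{(i)}))\,r(x^{(i)}),\qquad|\alpha_i|\le Cd\beta^{|u|-i}.$$

By (9), the exponentials are bounded. So the terms with $i\le j$, together with the term coming from $V_u$, total $O(d^2\beta^j)$.

For $i>j$ we have $r(x^{(i)})=r(x')+O(d\beta^j)$. Also $\psi_{i-1}(x^{(i)})\le\omega(x')+C\tau$, by (4) and (9). Summing over $i$ completes the proof. $\square$

**Proposition 3.** *The leading eigenvalue of $B_w$ is positive, unique and simple. Algorithm* (R), *and for nonnegative families Algorithm* (P), *terminates with or without the extra vertices. With them, the bounds in part 3 of Theorem 1 hold.*

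**Proof.** Take $u=w^{2k}$ and $j=kn$ in Lemma 5. It follows that $\lambda^{-n}B_w$ has spectral radius less than $1$ on the quotient by the line through $y(w^\infty)$. This proves the first assertion.

Let $j=\lceil7\log d/\log(1/\beta)\rceil$, so that $\beta^j\le d^{-7}$ and $j\ge k_1$. Let $Q$ be the symmetrized convex hull of the nodes of level at most $2j$. Because of the extra vertices, $Q$ contains the ball of radius $d^{-9/2}$. Consider a node of level $2j+1$.

If it is a descendant $y(x)$ of the root, take $x'$ from Lemma 4. Then

$$y(x)=\exp(\omega(x)-\omega(x'))\,y(x')+\exp(\omega(x))\,(r(x)-r(x')). \tag{10}$$

The last term is $O(d^{-6})$. So $y(x)\in tQ$ with $t=\exp(-\gamma\tau/4)+Cd^{-3/2}$. This is less than $1$ because $\tau\ge1/(Kd)$.

If the node descends from an extra vertex, then by Lemma 5 it equals $O(d^{-3})\,y(x')+O(d^{-9})$. So it lies in $\frac12Q$.

By (T), the algorithm stops within $2j+1\le56\log d/\log(1/b)+3$ steps. It has at most $4(n+d)m^{2j}$ vertices. For large $d$ this gives the stated bounds.

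Now omit the extra vertices and fix the family. The last term of (10) lies in the span of all nodes. That span is generated by finitely many nodes, so their symmetrized hull has interior points in it. Hence, for sufficiently large $j$, (10) again gives (T). $\square$

## 4. Finite termination for random families

### 4.1. Estimates for random products

**Proposition 4.** *Consider the matrices* (1) *in any of the cases* (B), (D), (G), *and let $b\in(a,1)$.*

- (a) *W.h.p. $\|V_u\|\le d\,b^{|u|}$ for all words $u$.*
- (b) *The variable $\sup_{|u|\ge1}|g(u)|/(\tau b^{|u|})$ is bounded in probability.*
- (c) *Any finite collection of the variables $\sqrt d\,(\mathbf e,W_u\mathbf e)$, $|u|\ge1$, converges in law to the corresponding $\xi_u$.*
- (d) *In case* (G), *for any $R,\eta>0$, w.h.p. $|(W_u\mathbf e,W_{u'}\mathbf e)-\delta_{uu'}|\le d^{-1/2+\eta}$ for all words $u,u'$ of length at most $R\log d$.*
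- (e) *In case* (D), *for fixed $u$ and $\eta>0$, w.h.p. $\|W_u\|\le d^\eta$ and $\|W_u\mathbf 1\|_\infty\le d^\eta$.*

The proof is in the Appendix.

### 4.2. Proof of Theorem 1

*Parts 1–3.* Let $\mathcal E$ be the separable Banach space of arrays $t=(t_u)$ with $t_u/b^{|u|}\to0$, with the norm $\sup|t_u|/b^{|u|}$. The map
$$t\mapsto G_t(x)=\sum_{k\ge1}t_{x_1\dots x_k}$$
is linear and bounded from $\mathcal E$ to the algebra of §3.1.

We have $g(u)/\tau=\theta_d^{1-|u|}\sqrt d\,(\mathbf e,W_u\mathbf e)$. Use Proposition 4(c), together with 4(b) for a smaller value of $b$. It follows that the array $(g(u)/\tau)$ lies in $\mathcal E$ w.h.p. and converges in law there to $(a^{|u|-1}\xi_u)$.

Let $U(w,w',\gamma,K)$ be the set of arrays of norm less than $K$ for which $G_t$ is locked at $w$ and $-G_t$ is locked at $w'$, with margins greater than $\gamma$. By Lemma 3 this set is open.

By Proposition 1, countably many such sets carry the limit law. So for any $\varepsilon>0$, a finite union of them has limit probability greater than $1-\varepsilon$. Since this union is open, it contains the array $(g(u)/\tau)$ with probability greater than $1-\varepsilon$ for large $d$.

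On this event and the event of Proposition 4(a), Propositions 2 and 3 apply, with finitely many choices of the constants. This proves parts 1 and 3.

The open sets $\bigcup_{\gamma,K}U(w,w',\gamma,K)$ are disjoint for different pairs $(w,w')$, and their limit probabilities sum to $1$. Hence their probabilities converge, which is the convergence in part 2.

If $a=0$, then $\Xi_a(x)=\xi_{x_1}$, and the limit words are letters. If $a>0$, the limit law has full support in $\mathcal E$. The set of arrays with $G_t$ locked at a given $w$ is open. It is nonempty, because $-1_{D_w}$ is such a function. So it has positive probability. The same holds for $-G_t$.

*Part 4.* Let $\eta$ be small and $k=\lfloor(\frac12-2\eta)\log d/\log\theta\rfloor$. Then $\theta^{-k}\ge d^{-1/2+2\eta}$.

For $|u|=k$, take the scalar product of (5) with $W_u\mathbf e$. Estimate the first $R\log d$ terms by Proposition 4(d), and the remaining ones by (3), with $R$ large. Uniformly in $u$ and $x$,

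$$(W_u\mathbf e,r(x))=\begin{cases}(1+o(1))\,\theta^{-k}&\text{if $x$ begins with $u$,}\\ o(\theta^{-k})&\text{otherwise.}\end{cases}$$

We have $\omega\le C\tau$ everywhere, and $\omega(uw^\infty)=O(\tau k)=o(1)$. By Lemma 2, the descendants of the extra vertices have norm $O(d^{-2})$.

The final polytope contains the node $y(uw^\infty)$, and its vertices are nodes up to sign. So the vertex maximizing $(W_u\mathbf e,\cdot)$ must be $y(x)$ for some $x$ beginning with $u$. By the displayed estimate, different words $u$ give different vertices. Hence there are at least $m^k$ vertices. Since $\eta$ is arbitrary, part 4 follows. $\square$

## 5. The case of dense nonnegative matrices. Algorithms (P) and (L)

For dense matrices the nodes can be compared entry by entry. This is what makes the order hulls of Algorithms (P) and (L) so efficient.

**Proof of Theorem 2.** Here $\theta_d$ is of order $\sqrt d$ and $\tau$ is of order $1/d$. Put $\eta=1/20$. By Proposition 4(c) and (e), w.h.p.

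$$\|V_i\|\le d^{-1/2+\eta},\qquad |g(u)|\le d^{-3/2+\eta}\quad(|u|=2),\qquad \|V_u\mathbf 1\|_\infty\le d^{-|u|/2+\eta}\quad(|u|\le3).$$

Choose $K$ large and $\varepsilon$ small. Then, with probability as close to $1$ as we wish, (3) holds and the numbers $g(1),\dots,g(m)$ differ pairwise by at least $\varepsilon/d$. We work on this event.

Since $|g(u)|\le\|V_u\|$, Lemma 1 gives $f(x)=g(x_1)+o(1/d)$ uniformly in $x$. By (5),
$$\sqrt d\,r(x)=\sum_{k\ge0}\exp(-f_{k+1}(x))\,V_{x_1\dots x_k}\mathbf 1.$$
The terms with $k\ge3$ total $o(1/d)$ in the maximum norm. For $k\ge4$ this follows from $\|V_u\mathbf 1\|_\infty\le\sqrt d\,\|V_u\|$. In particular, all entries of $\sqrt d\,r(x)$ are $1+o(1)$.

Suppose that $x$ and $x'$ share their first two letters. The coefficients with $k=0$ then differ by $o(1/d)$. Those with $k=1,2$ differ by $O(1/d)$, and they multiply vectors whose entries are $o(1)$. So the ratio of corresponding entries of $r(x)$ and $r(x')$ is $1+o(1/d)$.

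Now start either algorithm from $B_i$. This matrix is close in norm to $\mathbf e\mathbf e^T$, so its leading eigenvalue is simple, and its leading eigenvector is $r(i^\infty)$.

A node of level three corresponds to $x=u_1u_2u_3i^\infty$ with $u_3\ne i$. Compare it with the node $x'=u_1u_2i^\infty$, which has level at most two. By (6), the ratio of corresponding entries of these nodes is
$$1+g(u_3)-g(i)+o(1/d).$$

By Lemma 2, $\log\rho(B_i)=g(i)+o(1/d)$. If $B_i$ has the largest spectral radius, all the ratios are therefore at most $1-\varepsilon/(2d)$. If it has the smallest, they are at least $1+\varepsilon/(2d)$. In both cases (T) holds with $k=2$.

There are $1+(m-1)+m(m-1)=m^2$ nodes of level at most two. They are positive vectors, so the resulting polytopes are extremal. $\square$

## 6. Illustrative examples

**Example 1. Binary matrices.** Take $p_d=1/2$. Among all $m$-tuples of binary $d\times d$ matrices, the proportion that have both an s.m.p. and an s.l.p. tends to $1$. For almost all of them, both products are single matrices.

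For $p_d=c/d$ with $c>1$, the optimal products still exist w.h.p., and their lengths are bounded in probability. But now $A_1A_2$, $A_1^2A_2$ and every other primitive product is the s.m.p. with positive limit probability. These probabilities are the same as for Gaussian matrices with $\theta=\sqrt c$.

**Example 2. Equal spectral radii.** In Tables 4 and 5 of [12] the two matrices are divided by their spectral radii. Let us do the same in case (D), with $m=2$. The potential becomes
$$f(x)-f(x_1^\infty)=g(x_1x_2)-g(x_1x_1)+\chi(x).$$
Here $\chi$ vanishes at $1^\infty$ and $2^\infty$. By Lemma 1 and Proposition 4(c) and (e), $\|\chi\|=o(d^{-3/2})$ in probability.

The main term has integral $J\mu[12]$, where
$$J=g(12)+g(21)-g(11)-g(22).$$
The variable $d^{3/2}J$ tends to a centered nondegenerate normal variable. As in Lemma 3, $|\int\chi\,d\mu|\le C\|\chi\|\,\mu[12]$. So the two constant sequences minimize the integral of the potential when $J>0$, and maximize it when $J<0$. By Lemma 3, the opposite extremum is attained at $(12)^\infty$.

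Thus, with probability tending to $1/2$, the product $A_1A_2$ is an s.m.p. and both $A_1$ and $A_2$ are s.l.p.'s. With probability tending to $1/2$, the roles are exchanged. Both patterns occur in the tables of [12], along with longer products.

**Remark.** The exponent in part 4 of Theorem 1 grows without bound as $\theta\downarrow1$. This agrees with the rapid growth in the number of vertices that was observed in [12] for centered Gaussian matrices. Termination in that case is not proved here.

## 7. Appendix

### 7.1. Proof of Proposition 4

We use the moment method. For sparse matrices we remove tangled walks, following Bordenave, Lelarge and Massoulié [5].

A *system* is an ordered tuple of $r$ directed walks that together cover a directed multigraph. The walks have prescribed positive lengths with sum $n$, and isomorphic systems are identified. If the graph has $N$ vertices, $E$ edges and $t$ components, put $\chi=E-N+t$. A walk is *tangle-free* if the graph that it covers has $\chi\le1$.

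**Lemma 6.** *The number of systems with a given $\chi$ is at most*
$$(Cn)^{C(\chi+1)}\,(C(\chi+1))^n,\qquad C=C(r).$$
*The second factor can be dropped if we count only systems of tangle-free walks, or only systems in which every edge is traversed exactly twice.*

**Proof.** Call a vertex *special* if it is an endpoint of a walk or has degree at least $3$. Every other vertex has one incoming and one outgoing edge.

We have $\sum(\deg-2)\le2\chi$. So there are at most $2\chi+4r$ special vertices, joined by at most $3\chi+4r$ directed chains. Since $\chi\le n$, there are at most $(Cn)^{C(\chi+1)}$ such graphs.

Every walk is a concatenation of chains. In general this leaves at most $(3\chi+4r+1)^n$ choices. If every edge is traversed twice, then at most $6\chi+8r$ chains are traversed in total, and the number of choices is absorbed in the first factor.

A tangle-free walk is either a path, or it enters one directed cycle, winds round it and possibly leaves along a path. So it is determined by its starting vertex, its length and its set of chains. The number of these choices is again absorbed in the first factor. $\square$

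*Moments.* We expand moments of products of the $W_i$ as sums over walks in $\{1,\dots,d\}$.

In cases (B) and (D), an edge is an entry of one of the matrices, and we group the terms by their systems. A group has at most $d^N$ terms. Each has expectation at most $d^{-E}$ in modulus, and zero expectation unless every edge is traversed at least twice.

In case (G), we use Wick's formula and regard each pair as an edge. We obtain distinct systems in which every edge is traversed exactly twice.

In all cases, a system contributes at most $d^{N-E}$.

Define matrices $\widehat W_u$ as follows. In case (B) with $c<\infty$, let $\ell=\lfloor\kappa\log d\rfloor$, where $\kappa>0$ is a small constant. For $|u|\le\ell$, obtain $\widehat W_u$ from $W_u$ by keeping only the tangle-free walks. Cut a longer word into blocks of length $\ell$, the last one possibly shorter, and multiply the corresponding matrices. In all other cases put $\widehat W_u=W_u$.

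We claim that, for fixed $p$ and $R$ and for $1\le|u|\le R\log d$,

$$\mathbb E\|\widehat W_u\|^{2p}\le d\,Q(|u|),\qquad \mathbb E\big(\sqrt d\,(\mathbf e,\widehat W_u\mathbf e)\big)^{2p}\le Q(|u|), \tag{11}$$

where $Q(k)=Ck^C$ if $a>0$, and $Q(k)=C^k$ if $a=0$.

For the first bound, expand ${\rm tr}(\widehat W_u\widehat W_u^T)^p$. The graphs are connected, so a system contributes at most $d^{1-\chi}$.

For the second bound, there are $2p$ walks of length $|u|$, and there is a prefactor $d^{-p}$. Let $t_1$ be the number of components that contain only one of these walks. Such a walk repeats its edges, so its component contains a cycle. Hence $t_1\le\chi$ and $t\le p+t_1/2$. A system therefore contributes at most $d^{t-\chi-p}\le d^{-\chi/2}$.

It remains to sum over $\chi$ by Lemma 6. The number of blocks is bounded, and $n=2p|u|=O(\log d)$. If $a>0$, the second factor of the lemma is absent. If $a=0$, we use $(\chi+1)^n\le C^nd^{\chi/4}$, which holds for $n=O(\log d)$. This proves (11).

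*Proof of (a) and (b).* Fix $b_1\in(a,b)$ and $R=1+3/\log(b/b_1)$. Let $\varepsilon\le1/25$.

Apply Markov's inequality to (11), with $p\ge1/\varepsilon$, and sum over the words. For all $|u|\le R\log d$ we obtain

$$\|\widehat W_u\|\le d^\varepsilon s^{|u|}\quad\text{w.h.p.},\qquad \sqrt d\,|(\mathbf e,\widehat W_u\mathbf e)|\le Ts^{|u|}, \tag{12}$$

where $T$ is bounded in probability. If $a>0$, any $s>1$ is admissible once $p$ is large. If $a=0$, we take $s$ to be a large constant. In both cases we can arrange that $s\exp(2\varepsilon)/\theta_d\le b_1$ for large $d$.

Next we remove the truncation in the sparse case. There an entry of $W_i$ has mean modulus at most $C/d$. Sum the moduli of all entries of $W_u-\widehat W_u$ over all words with $|u|\le\ell$. By Lemma 6, the expectation of this sum is at most

$$2m^\ell\sum_{\chi\ge2}(C\ell)^{C(\chi+1)}\,(C(\chi+1))^\ell\,d^{1-\chi}.$$

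The constant here does not depend on $\kappa$. Choose $\kappa$ so that $(Cm(\chi+1))^\ell\le d^{\chi/20}$ for all $\chi\ge2$. The sum is then at most $d^{-0.9+o(1)}$. So w.h.p. $\|W_u-\widehat W_u\|\le d^{-3/4}$ for all $|u|\le\ell$.

For $|u|\le R\log d$, expand $W_u-\widehat W_u$ over the blocks. We get boundedly many terms. Each is a product of $j\ge1$ such differences and at most $j+1$ matrices $\widehat W$ of subwords. Hence
$$\|W_u-\widehat W_u\|\le Cd^{-2/3}s^{|u|}.$$
So in all cases (12) holds w.h.p. for $W_u$ itself, with $2d^\varepsilon$ in place of $d^\varepsilon$ and $T+1$ in place of $T$.

Cutting an arbitrary word into pieces of length $\lfloor R\log d\rfloor$, we get $\|W_u\|\le d\,(s\exp(2\varepsilon))^{|u|}$. Thus $\|V_u\|\le d\,b_1^{|u|}$, which proves (a).

For $|u|\le R\log d$ we have $|g(u)|/\tau\le(T+1)\,s\,b_1^{|u|-1}$. For longer words, $|g(u)|\le d\,b_1^{|u|}\le d^{-2}b^{|u|}$. This proves (b).

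*Proof of (c).* Consider a mixed moment of $r$ of these variables, without truncation. There are finitely many systems. By the count used for (11), only those with $\chi=0$ and exactly two walks in each component survive in the limit.

If two directed walks cover every edge of a tree at least twice, then they coincide, so their words are equal. Each such component contributes $1+o(1)$. The limit moments are therefore those of independent standard normal variables.

*Proof of (d).* Expand the $2p$th moment of $\sqrt d\,((W_u\mathbf e,W_{u'}\mathbf e)-\delta_{uu'})$. Each factor is a sum over pairs of walks with a common initial vertex.

Such a pair forms a tree component by itself only if $u=u'$ and the two walks are matched edge by edge. These Wick pairings are exactly the ones cancelled by $\delta_{uu'}$. So again $t_1\le\chi$, and the moment is at most $(\log d)^C$. Markov's inequality with large $p$ handles the $d^{O(1)}$ pairs of words.

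*Proof of (e).* The graphs in the expansion of $\sum_j(W_u\mathbf 1)_j^{2p}$ are connected, so its expectation is $O(d)$. By (11), the same holds for $\|W_u\|^{2p}$. Apply Markov's inequality with large $p$. $\square$

### 7.2. Proof of Proposition 1

If $a=0$, let $w$ be the letter with the largest $\xi_w$. The assertion follows from $\mu(D_w)\le2(1-\mu[w])$.

Let $a>0$. Put $\Xi=a\Xi_a$ and $\Lambda(\xi)=\max_\mu\int\Xi\,d\mu$. Below, $K$ denotes almost surely finite random constants.

Step 2 is the standard sub-action construction (see [9]). The halving in Step 3 comes from Huang, Lian, Ma, Xu and Zhang [15]. Step 4 is an entropy form of a lemma of Bressaud and Quas [7].

**Step 1. Almost maximizing measures are close to the maximizing one.** The function $\Lambda$ is convex, so it is almost surely differentiable in each $\xi_u$. The derivative equals $a^{|u|}\mu[u]$ for every maximizing $\mu$. Hence the maximizing measure $\mu$ is almost surely unique. Put
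$$\Delta_n(\nu)^2=\sum_{|u|=n}(\nu[u]-\mu[u])^2.$$

Fix $n$ and $\delta,\Delta>0$. Let $\mathcal F$ be the event that some measure $\nu$ satisfies $\Delta_n(\nu)\ge\Delta$ and $\Lambda-\int\Xi\,d\nu\le\delta$. Let $\zeta$ be an independent standard normal array supported on the words of length $n$. With $s=\delta/(a^n\Delta)$, consider
$$Y=\Lambda(\xi+s\zeta)-\Lambda(\xi)-sa^n\sum_{|u|=n}\zeta_u\mu[u]\ \ge0.$$

The level $n$ part of $\xi+s\zeta$ has the law of $\sqrt{1+s^2}$ times that of $\xi$. Therefore
$$\mathbb EY\le s^2a^n\,\mathbb E\max_{|u|=n}|\xi_u|\le Cs^2a^n\sqrt n.$$

On $\mathcal F$, we test the perturbed function with $\nu$. This gives $\mathbb E_\zeta Y\ge\delta\,\mathbb E(Z-1)_+$, where $Z$ is standard normal. Hence
$$\mathbb P(\mathcal F)\le C\sqrt n\,\delta/(a^n\Delta^2).$$

Take $\Delta=2^{-j}$ and $\delta=a^n\Delta^2/(nj)^2$ for $n,j\ge1$. By the Borel–Cantelli lemma, only finitely many of these events occur. For each exceptional pair, compactness and uniqueness show that the event fails with some smaller positive $\delta$. Consequently, almost surely, for all $n$ and $\nu$,

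$$\Lambda-\int\Xi\,d\nu\ \ge\ \frac{a^n\,\Delta_n(\nu)^2}{Kn^2\log^2(4/\Delta_n(\nu))}. \tag{13}$$

We fix $\xi$ for which (13) holds and $|\xi_u|\le K\sqrt{|u|}$ for all $u$. Let $X$ be the support of $\mu$. In Steps 2–5 we show that $X$ is a periodic orbit.

**Step 2. The cost of a word.** Let
$$h(x)=\sup_u\big(\Xi_{|u|}(ux)-|u|\Lambda\big),$$
where $\Xi_k$ denotes a Birkhoff sum and the empty word is allowed. Comparison with $u^\infty$ shows that $h$ is finite. Moreover, ${\rm var}_nh\le\sum_{j>n}{\rm var}_j\Xi$.

The function $c=\Lambda-\Xi+h\circ S-h$ is continuous and nonnegative. It has zero integral with respect to $\mu$, so it vanishes on $X$. For $n\ge1$,
$$\sum_{j\ge n}{\rm var}_jc\le\varepsilon_n:=Kna^n.$$

Define
$${\rm cost}(w)=c_{|w|}(w^\infty)=|w|\Big(\Lambda-\int\Xi\,d\nu_w\Big).$$
If $x$ and $S^\ell x$ share their first $N$ letters, then $x$ and $(x_1\dots x_\ell)^\infty$ share their first $\ell+N$ letters. Hence

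$${\rm cost}(x_1\dots x_\ell)\le c_\ell(x)+\varepsilon_N. \tag{14}$$

Call $w$ *$n$-simple* if the factors of length $n$ that start at the first $|w|$ positions of $w^\infty$ are distinct. For such a word, let $t=t(w,n)$ be the $\mu$-probability that $x_1\dots x_{n+1}$ is not a factor of $w^\infty$.

The Cauchy–Schwarz inequality gives $t\le\sqrt{|w|}\,\Delta_{n+1}(\nu_w)$. Since $|w|\le m^n$, inequality (13) yields

$$t^3\le Kn^4a^{-n}\,{\rm cost}(w). \tag{15}$$

Each factor of $w^\infty$ of length $n$ has a unique continuation. Therefore, for $M>n$,

$$\mu\{x:\ x_1\dots x_M\text{ is a factor of }w^\infty\}\ge1-Mt. \tag{16}$$

**Step 3. Halving.** *Suppose that ${\rm cost}(w)\le\varepsilon_N$ and $L(1+\log_2|w|)\le N/2$ for an integer $L\ge1$. Then there are $n\le N$ and an $n$-simple word $w'$ such that*

$$|w'|\le|w|,\qquad t(w',n)^3\le KN^6a^L. \tag{17}$$

At stage $i=0,1,\dots$, check whether the current word is $n$-simple for $n=N-(i+1)L$. If it is not, then two positions of the cyclic word begin the same factor of length $n$. Replace the word by the shorter of the two arcs between these positions. By (14) and $c\ge0$, the cost grows by at most $\varepsilon_n$.

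The length is at least halved each time, so the process stops at some $i\le\log_2|w|$. At that stage the cost is at most $KN^2a^{n+L}$. Now (15) gives (17).

**Step 4. Short cheap words.** *There is a sequence $N\to\infty$ with words $w$ such that ${\rm cost}(w)\le\varepsilon_N$ and $\log|w|=o(N/\log N)$.*

Let $H_N$ be the Shannon entropy of the first $N$ letters under $\mu$, and put $I_N=2H_N-H_{2N}\ge0$. The series $\sum_k2^{-k-1}I_{2^k}$ telescopes, so it converges. Since $\sum1/k$ diverges, $I_N=o(N/\log N)$ along a subsequence of the powers of $2$.

Join words $u,v$ of length $N$ by an edge if $\mu[uv]>0$. Let $Z_1,Z_2,\dots$ be the stationary Markov chain with $\mathbb P(Z_1=u,Z_2=v)=\mu[uv]$.

Suppose that this graph has no directed cycle of length at most $k$, where $k\ge2$. Then $Z_1,\dots,Z_k$ are distinct and induce an acyclic subgraph. So their order is determined by their set. A uniformly random permutation of them therefore has entropy
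$$H(Z_1,\dots,Z_k)+\log k!=kH_N-(k-1)I_N+\log k!.$$
By subadditivity this is at most $kH_N$. It follows that $\log k\le I_N+1$.

Hence the graph has a cycle of length at most $1+\exp(I_N+1)$. It gives a word $w$ with $\log|w|=o(N/\log N)$, such that every factor of $w^\infty$ of length $N$ occurs in $X$. Thus ${\rm cost}(w)\le|w|\varepsilon_N\le\varepsilon_{N/2}$ for large $N$. It remains to rename $N/2$ as $N$.

**Step 5. Periodicity.** Take $N$ and $w$ from Step 4, with $N$ large. Apply Step 3 with $L$ equal to a large constant times $\log N$. We obtain a simple word $w_1$ with $t\le N^{-3}/2$.

By (16), some factor of $w_1^\infty$ of length $N^3$ has measure at least $1/(2|w_1|)$. By invariance of $\mu$, this factor recurs within $2|w_1|$ shifts at some point of $X$. So (14) gives a word $w_2$ with
$$|w_2|\le2|w_1|\le2^N,\qquad {\rm cost}(w_2)\le\varepsilon_{N^3}.$$

Apply Step 3 to $w_2$, with $N^3$ in place of $N$ and with $L$ equal to a large constant times $N$. We obtain an $n$-simple word $w_3$ with $n\le N^3$, $|w_3|\le2^N$ and $t\le8^{-N}$.

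Suppose that $t>0$, and put $M=\lfloor1/(2t)\rfloor\ge8^N/4$. By (16), some point of $X$ begins with a factor of $w_3^\infty$ of length $M$. By (14), ${\rm cost}(w_3)\le\varepsilon_{M-|w_3|}$. Then (15) gives
$$(4M)^{-3}\le t^3\le KN^{12}M\,a^{M-2^N-N^3},$$
which is impossible for large $N$. Hence $t=0$, and $\mu=\nu_{w_3}$.

**Step 6. The margin.** Fix a primitive word $w$. Adding $s\,1_{D_w}$ to $\Xi$ translates finitely many of the $\xi_u$ in a fixed direction.

If $\nu_w$ is maximizing for $\Xi+s1_{D_w}$, then for every $s'<s$ the function $\Xi+s'1_{D_w}$ is locked at $w$ with margin $s-s'$. So each line in this direction contains at most one point at which $\nu_w$ is maximizing but the function is not locked at $w$. By Fubini's theorem, such points have probability zero. There are countably many words $w$, and the proposition follows. $\square$
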